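# Trade-off Functions Preserved by Random Allocation: Inverse Gaussian Privacy and a Closed-Form Amplification Law for DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian differential privacy is a symmetric family of trade-off functions that is closed under composition. Random allocation, which assigns each sample to one of $M$ rounds, destroys both its shape and its symmetry. We ask whether any symmetric guarantee survives random allocation, and show that exactly one family does. Its members $I_\mu$ have inverse Gaussian likelihood ratios and closed-form privacy profiles, and allocation turns $I_\mu$ into $I_{\mu/\sqrt M}$ with no error term. Every other trade-off function is asymmetric after allocation for all but finitely many $M$. A symmetric guarantee is amplified to Gaussian DP at rate $1/\sqrt M$ if and only if it implies some $I_\mu$ with finite $\mu$. Comparison with this family gives an amplification law for DP-SGD with ordinary Gaussian noise: if one round is $(\varepsilon_0,\delta_0)$-DP, then one epoch is $(\varepsilon,2\delta_0)$-DP with $\sinh(\varepsilon/2)=\sinh(\varepsilon_0/2)/\sqrt M$. This holds for every noise multiplier and every $M$.

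## 1 Introduction

The $f$-DP framework (Dong et al., 2022) describes the privacy of a mechanism such as DP-SGD (Abadi et al., 2016) by a trade-off function. A guarantee must cover both orders of two neighboring datasets, so the best guarantee is always symmetric. The Gaussian trade-off functions $G_\mu$ are convenient because they are symmetric and composition keeps them Gaussian. One number can then be tracked without loss.

Random allocation has had no such family. For DP-SGD with $M$ rounds and noise multiplier $\sigma$, van Dijk and Ertan (2026) approximate the trade-off function of an epoch through the Berry-Esseen theorem and an Edgeworth expansion. Their Appendix C observes that this function is not symmetric, although each round is, and repairs it by a convex closure. This raises a question that, to our knowledge, has not been asked. *Is the loss of symmetry inherent in random allocation, or is there a guarantee that allocation preserves in the way composition preserves Gaussian DP?*

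There is one, and it is unique. Let $I_\mu$ be the symmetric trade-off function whose privacy loss $\ell$ is such that $2\sinh(|\ell|/2)$ is distributed as $\mu|Z|$, with $Z\sim N(0,1)$. Writing $\mathcal A_M$ for allocation over $M$ rounds, we have
$$\mathcal A_M I_\mu=I_{\mu/\sqrt M}\;\ge\;G_{\mu/\sqrt M}. \tag{1}$$

The family is also a tool for Gaussian noise. Equation (1) suggests that $\sinh(\varepsilon/2)$ is the scale on which allocation acts. We prove that if a Gaussian round is $(\varepsilon_0,\delta_0)$-DP, then an epoch is $(\varepsilon,2\delta_0)$-DP with
$$\sinh(\varepsilon/2)=\frac{\sinh(\varepsilon_0/2)}{\sqrt M}. \tag{2}$$
For small $\varepsilon_0$ this reads $\varepsilon\approx\varepsilon_0/\sqrt M$, and for $e^{\varepsilon_0}\gg M$ it reads $\varepsilon\approx\varepsilon_0-\ln M$. We give a matching lower bound at each end.

Our contributions are the following.

1. An exact calculus for $I_\mu$, which also covers adaptively chosen allocation probabilities (Theorem 3.2).
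2. Two characterizations. The family $I_\mu$ is the only one that stays symmetric, with no assumption on moments (Theorem 3.3). It is also necessary for amplification to Gaussian DP at rate $1/\sqrt M$ (Theorem 3.4).
3. The law (2), together with explicit bounds on the whole trade-off function of DP-SGD for any number of epochs (Theorem 4.1).

Proofs are in the appendices, which Appendix A outlines.

**Related work.** The closed forms of van Dijk and Ertan (2026) and Ertan and van Dijk (2026) bound total variation, so at fixed $\sigma$ they give $\delta$ of order $1/\sqrt M$. The closed-form $(\varepsilon,\delta)$ bound of Feldman and Shenfeld (2025, Corollary 4.5) requires $\sigma$ to grow with $M$ and $1/\delta$. Law (2) reaches arbitrarily small $\delta$ with no side condition. The basic properties of the inverse Gaussian distribution that we use are classical. Appendix B gives details.

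## 2 Background: Random Allocation & $f$-DP

We write $\Phi$ and $\mathrm n$ for the standard normal distribution function and density. The trade-off function $f=T(P,Q)$ gives the smallest Type II error $f(a)$ of a test of $P$ against $Q$ with Type I error at most $a$. In particular $G_\mu=T(N(0,1),N(\mu,1))$.

**Likelihood ratios.** Let $L$ be the density with respect to $P$ of the absolutely continuous part of $Q$. All expectations are under $P$. The function $f$ and the law of $L$ determine each other. For $K\ge0$ put
$$C_f(K)=\sup_a\{1-f(a)-Ka\}=1-\mathbf E\min\{L,K\}.$$
This equals $\mathbf E(L-K)_+$ when $\mathbf EL=1$. We write $\delta_f(\varepsilon)=C_f(e^\varepsilon)$. Convex duality gives, for $\eta\ge0$,
$$f\ge g-\eta\iff C_f\le C_g+\eta. \tag{3}$$

**Symmetry.** The function $f$ is symmetric if $T(P,Q)=T(Q,P)$. Equivalently, for all measurable $h\ge0$ on $(0,\infty)$,
$$\mathbf E[h(L);L>0]=\mathbf E[L\,h(1/L);L>0]. \tag{4}$$
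In that case $1-C_f(K)=K(1-C_f(1/K))$. For symmetric $f$ and $g$ it therefore suffices to check (3) at $K\ge1$.

Suppose $f$ is symmetric and $L>0$, and let $W=|\ln L|$. By (4), given $W=w>0$ we have $L=e^w$ with probability $1/(1+e^w)$. Hence, for $\varepsilon\ge0$,
$$\delta_f(\varepsilon)=\mathbf E\Big(1-\frac{1+e^\varepsilon}{1+e^W}\Big)_+=(1+e^\varepsilon)\int_\varepsilon^\infty \mathbf P[W>w]\,\frac{e^w\,dw}{(1+e^w)^2}. \tag{5}$$

**Random allocation.** Define
$$\mathcal A_Mf=T\Big(P^{\otimes M},\ \frac1M\sum_{j=1}^M P^{\otimes(j-1)}\otimes Q\otimes P^{\otimes(M-j)}\Big).$$
Its likelihood ratio is the mean $\bar L_M$ of $M$ independent copies of $L$. Composition $\otimes$ instead multiplies independent likelihood ratios.

**DP-SGD.** We use zero-out adjacency and a fresh allocation in each of $E$ epochs. Neither the allocation nor the minibatch sizes are released. Put $f_M=\mathcal A_MG_{1/\sigma}$.

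The trade-off function of the run without a sample against the run with it is at least $f_M^{\otimes E}$, with equality for some datasets and gradients (Chua et al., 2025, Theorem 3.1; Feldman and Shenfeld, 2025, Theorem 3.1; van Dijk and Ertan, 2026, Appendix C). Thus, if $L$ is the likelihood ratio of $f_M^{\otimes E}$, DP-SGD is $(\varepsilon,\delta)$-DP whenever both $\mathbf E(L-e^\varepsilon)_+$ and $\mathbf E(1-e^\varepsilon L)_+$ are at most $\delta$.

## 3 Main Theorems

For $0<\mu<\infty$, let $V_\mu$ be inverse Gaussian with mean $1$ and variance $\mu^2$. Its density and Laplace transform are (Tweedie, 1957)
$$p_\mu(x)=\frac{1}{\mu x^{3/2}}\,\mathrm n\Big(\frac{x-1}{\mu\sqrt x}\Big),\qquad \mathbf Ee^{-zV_\mu}=e^{-\psi_\mu(z)},\qquad \psi_\mu(z)=\frac{\sqrt{1+2\mu^2z}-1}{\mu^2}. \tag{6}$$

**Definition 3.1.** $I_\mu$ is the trade-off function with likelihood ratio $V_\mu$, that is, of the density $p_\mu(x)$ against $xp_\mu(x)$. We also set $I_0(a)=1-a$ and $I_\infty(a)=0$.

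**Theorem 3.2.** *Let $0<\mu<\infty$.*

*(a) $I_\mu$ is symmetric. With $u=2\sinh(\varepsilon/2)/\mu$ and $v=2\cosh(\varepsilon/2)/\mu$, its graph is traced, for $\varepsilon\in\mathbb R$, by*
$$a=\Phi(-u)-e^{2/\mu^2}\Phi(-v),\qquad I_\mu(a)=\Phi(u)-e^{2/\mu^2}\Phi(-v).$$
*Its privacy profile is*
$$\delta_{I_\mu}(\varepsilon)=(e^\varepsilon+1)\,e^{2/\mu^2}\Phi(-v)-(e^\varepsilon-1)\,\Phi(-u).$$

*(b) $\mathcal A_MI_\mu=I_{\mu/\sqrt M}$ for every $M\ge1$.*

*(c) $I_\mu\ge G_\mu$. Consequently $(\mathcal A_MI_\mu)^{\otimes E}\ge G_{\mu\sqrt{E/M}}$.*

*(d) Give each sample an independent, secret, uniform mark in $(0,1]$. In each of a bounded number of rounds, use the earlier outputs to choose a width $w_j>0$, subject to $\sum_j w_j\le1$, and a mechanism that is $I_{\mu/\sqrt{w_j}}$-DP for adding or removing one sample. Run it with fresh randomness on the samples whose marks lie in the next interval of length $w_j$. Then the whole transcript is $I_\mu$-DP.*

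**Theorem 3.3.** *Let $f$ be any trade-off function. If $\mathcal A_Mf$ is symmetric for infinitely many $M$, then $f=I_\mu$ for some $\mu\in[0,\infty]$.*

**Theorem 3.4.** *Let $f$ be symmetric and $0<\mu<\infty$. If $\mathcal A_Mf\ge G_{\mu/\sqrt M}$ for infinitely many $M$, then $f\ge I_\rho$ for some $\rho<\infty$. If $\mu\le1/20$, one may take $\rho=20\mu$.*

### 3.1 Interpretation

**The central limit value is a guarantee.** The parameter $\mu^2$ is the $\chi^2$-divergence of one round. For Gaussian rounds this divergence is $e^{1/\sigma^2}-1$, and the parameter $\sqrt{E\chi^2/M}$ appears as a limit (van Dijk and Ertan, 2026, Theorem 4.2). For $I_\mu$ rounds, Theorem 3.2(c) certifies that parameter on the whole curve at every finite $M$ and $E$. Theorem 3.4 shows that a Gaussian guarantee of this order for each epoch requires an inverse Gaussian guarantee for each round.

**Which rounds qualify.** An $\varepsilon_0$-DP mechanism is $I_\mu$-DP whenever
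$$2e^{2/\mu^2}\Phi(-2/\mu)\ge\tanh(\varepsilon_0/2).$$
This condition puts the convex curve $I_\mu$ below the only interior corner of the piecewise linear $\varepsilon_0$-DP curve. For real-valued queries, the canonical noise of Awan and Vadhan (2023) attains $I_\mu$ exactly.

Gaussian noise satisfies no $I_\mu$ with finite $\mu$, because $\delta_{I_\mu}(\varepsilon)$ decays doubly exponentially in $\varepsilon$. Section 4 handles it with a small additive term.

**Which direction leaks more.** The proof of Theorem 3.3 also measures the asymmetry. Let $\kappa_r$ be the cumulants of $L$. Under the moment conditions of Proposition D.2, the two $\chi^2$-divergences of $\mathcal A_Mf$ differ by
$$(\kappa_3-3\kappa_2^2)/M^2+o(1/M^2).$$
The coefficient is $\kappa_2^3>0$ for Gaussian noise and $-2\kappa_2^2<0$ for randomized response. These two mechanisms therefore lose symmetry in opposite directions.

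## 4 Amplification for Gaussian Noise

Fix $\sigma>0$ and $\varepsilon_0>0$, and put $t_\pm=\Phi(-\sigma\varepsilon_0\pm\frac1{2\sigma})$. Define
$$\delta_0=t_+-e^{\varepsilon_0}t_-,\qquad \mu=\frac{2\sinh(\varepsilon_0/2)}{\Phi^{-1}\big(1-(t_++t_-)/2\big)}. \tag{7}$$
Here $\delta_0=\delta_{G_{1/\sigma}}(\varepsilon_0)$ is the smallest $\delta$ for which one round is $(\varepsilon_0,\delta)$-DP. The choice of $\mu$ gives the event $W>\varepsilon_0$ the same probability for $G_{1/\sigma}$ and $I_\mu$.

**Theorem 4.1.** *For all $\sigma,\varepsilon_0>0$ and all integers $M,E\ge1$:*

*(a) $f_M\ge I_{\mu/\sqrt M}-\delta_0$ and $f_M^{\otimes E}\ge G_{\mu\sqrt{E/M}}-E\delta_0$. For every $\varepsilon\ge0$, DP-SGD over $E$ epochs is $(\varepsilon,\delta)$-DP with $\delta=\delta_{G_{\mu\sqrt{E/M}}}(\varepsilon)+E\delta_0$.*

*(b) One epoch of DP-SGD is $(\varepsilon,2\delta_0)$-DP for the $\varepsilon$ given by (2).*

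*(c) Conversely, $\delta_{f_M}(\varepsilon_0-\ln M)\ge\delta_0$. Moreover, for fixed $M$, $\varepsilon_0$ and $0<\varepsilon'<\varepsilon_0/\sqrt M$, the ratio $\delta_{f_M}(\varepsilon')/\delta_0$ tends to infinity as $\sigma\to\infty$.*

**Tightness.** Equation (2) is equivalent to $\cosh\varepsilon-1=(\cosh\varepsilon_0-1)/M$. It implies
$$e^\varepsilon\le\frac{e^{\varepsilon_0}}M+2\qquad\text{and}\qquad \varepsilon\le\frac{2\sinh(\varepsilon_0/2)}{\sqrt M}.$$
By the first inequality and part (c), the law determines $e^\varepsilon$ up to an additive $2$, at the cost of a factor $2$ in $\delta$, for all parameters. By the second, it is within a factor $1+O(\varepsilon_0^2)$, as $\varepsilon_0\to0$, of the best possible law that depends only on $\varepsilon_0$ and $M$.

## 5 Concrete Parameter Settings

**Table 1.** Values of $\varepsilon$ from (2), rounded up, for one epoch at $\delta=2\cdot10^{-6}$. Each row has $\delta_0\le10^{-6}$. The last two columns compare $\mu$ from (7) with the central limit coefficient.

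| $\sigma$ | $\varepsilon_0$ | $M=10^2$ | $M=10^4$ | $M=10^6$ | $\mu$ | $\sqrt{e^{1/\sigma^2}-1}$ |
|---|---|---|---|---|---|---|
| 0.5 | 11.00 | 6.40 | 2.07 | 0.245 | 53 | 7.3 |
| 1 | 4.89 | 1.09 | 0.115 | 0.0115 | 2.5 | 1.3 |
| 2 | 2.26 | 0.277 | 0.0278 | 0.00278 | 0.63 | 0.53 |

**Low noise.** The first two entries for $\sigma=0.5$ have $\sigma<\sqrt{3/\ln M}$, where the concrete theorem of van Dijk and Ertan (2026) does not apply. At level $\delta_0$, Theorem 4.1(c) gives the lower bounds $6.39$ and $1.78$ for these entries.

For $\sigma=0.5$, $M=10^4$ and $\delta=10^{-6}$, taking $\varepsilon_0=11.29$ gives $\varepsilon\le2.30$. For Poisson subsampling at these parameters, Chua et al. (2024) report $1.96$ from a numerical accountant and $3.43$ from Rényi accounting.

**Where the bound is loose.** The coefficient $\mu$ must cover the Gaussian tail up to $\varepsilon_0$, so for small $\delta_0$ it exceeds the central limit coefficient. At fixed $\sigma$ with many rounds or epochs, Theorem 4.1 is therefore not sharp, and numerical accountants remain tighter.

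## 6 Conclusion

The inverse Gaussian family plays the role for random allocation that the Gaussian family plays for composition. It is closed under allocation, it is the only family that stays symmetric, and it yields the law (2) for DP-SGD at every noise level.

We leave two questions open. The first is whether symmetry of $f$ and of $\mathcal A_Mf$ for a single $M\ge2$ already forces $f=I_\mu$. The second is whether the factor $2$ in Theorem 4.1(b) can be removed.

## A Appendix Outline

Appendix B discusses earlier work. Appendix C proves Theorem 3.2. Appendix D proves Theorem 3.3, by showing that symmetry forces all moments to be finite and then determines them. Appendix E proves Theorem 3.4. Appendix F proves Theorem 4.1 from three lemmas.

Throughout, for $r\ge0$ we put
$$\Lambda(r)=e^{2\operatorname{arsinh}(r/2)}=1+\frac{r^2}2+r\sqrt{1+\frac{r^2}4},$$
so that $\Lambda(2\sinh(w/2))=e^w$.

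## B Related Work

**Accounting for random allocation.** The dominating pair is due to Chua et al. (2025) and Feldman and Shenfeld (2025). Rényi bounds appear in the latter paper and in Dong et al. (2025). Numerical accountants use the fact that allocation averages likelihood ratios (Feldman and Shenfeld, 2026).

Ertan and van Dijk (2026) give a $\chi^2$ bound and an exact integral for total variation. The generic shuffling bound of Feldman et al. (2021) has the order $e^{\varepsilon_0/2}/\sqrt M$ that appears in (2), but with an extra factor $\sqrt{\ln(1/\delta)}$ and with $\delta_0$ multiplied by $M$. Theorem 3.2(d) is the analogue for allocation of fully adaptive composition for Gaussian DP (Smith and Thakurta, 2022).

**The inverse Gaussian distribution.** Its closure under averaging is due to Tweedie (1957). Its distribution function and the identity (8) below are due to Shuster (1968). Relation (4) is known as IG-symmetry in statistics (Mudholkar and Natarajan, 2002) and as put-call symmetry in finance (Carr and Lee, 2009). Theorem 3.2(a) and (b) translate these facts into $f$-DP.

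Classical characterizations of the distribution (Khatri, 1962; Seshadri, 1993) use the reciprocal of the sample mean, as Proposition D.2 does. They typically assume finite moments and an independence or regression property. Theorem 3.3 assumes only symmetry along an arbitrarily sparse sequence of $M$.

**Gaussian convexity.** Lemma F.3 uses the representation of a convex function of a Gaussian vector as a convex function of one Gaussian variable. This is a known consequence of Ehrhard's inequality (see Valettas, 2019).

## C The Inverse Gaussian Family: Proof of Theorem 3.2

*(a)* From (6), $p_\mu(1/x)=x^3p_\mu(x)$, which is (4). Since $v^2-u^2=4/\mu^2$, we have $e^{2/\mu^2}\mathrm n(v)=\mathrm n(u)$. Therefore
$$\frac{d}{d\varepsilon}\Big[\Phi(-u)-e^{2/\mu^2}\Phi(-v)\Big]=-\frac{e^{-\varepsilon/2}}{\mu}\,\mathrm n(u)=-e^\varepsilon p_\mu(e^\varepsilon).$$
The bracket vanishes as $\varepsilon\to\infty$. It thus equals $\alpha(\varepsilon)=\mathbf P[V_\mu>e^\varepsilon]$, the Type I error of the likelihood ratio test. By (4), the Type II error is $\alpha(-\varepsilon)$. The profile is $1-\alpha(-\varepsilon)-e^\varepsilon\alpha(\varepsilon)$.

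*(b)* By (6), $M\psi_\mu(z/M)=\psi_{\mu/\sqrt M}(z)$.

*(c)* The variable $W_I=|\ln V_\mu|$ has density
$$\frac2\mu\cosh(w/2)\,\mathrm n\Big(\frac{2\sinh(w/2)}\mu\Big),\qquad\text{so that}\qquad 2\sinh(W_I/2)\sim\mu|Z|. \tag{8}$$
Since $w\le2\sinh(w/2)$, $W_I$ is stochastically smaller than $\mu|Z|$. That variable is in turn stochastically smaller than $|\mu Z-\mu^2/2|$, which is the variable $W$ of $G_\mu$. Now (5) and (3) give $I_\mu\ge G_\mu$. The second claim follows from (b), monotonicity of $\otimes$, and $G_s^{\otimes E}=G_{s\sqrt E}$.

*(d)* Condition on the marks of all samples other than the differing one. This suffices because $C_f(K)$ is jointly convex in $(P,Q)$. Pad the run with empty rounds of width $0$ so that their number is fixed.

Given the earlier outputs, let $L_j$ be the likelihood ratio of round $j$ with the sample relative to round $j$ without it. It has conditional mean $1$, and by (3),
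$$\mathbf E[(L_j-x)_+\mid\text{past}]\le\mathbf E(V_{\mu/\sqrt{w_j}}-x)_+\quad\text{for all real }x. \tag{9}$$
For a fixed mark of the differing sample, the likelihood ratio of the transcript is $L_j$ if the mark lies in interval $j$, and $1$ if it lies in none. Integrating over the mark gives
$$L=\sum_jw_jL_j+1-\sum_jw_j.$$

Let $T_w$ have Laplace transform $e^{-w\psi_\mu}$. By (6), $T_w\sim wV_{\mu/\sqrt w}$, and independent $T_w$ and $T_{w'}$ sum to $T_{w+w'}$. Fix $K\ge0$ and set
$$U(x,w)=\mathbf E(x+T_w-K)_+,\qquad U_j=U\Big(\sum_{i\le j}w_iL_i,\ 1-\sum_{i\le j}w_i\Big).$$
By (9), replacing $w_jL_j$ by an independent $T_{w_j}$ can only increase $\mathbf E[U_j\mid\text{past}]$, and the replacement yields $U_{j-1}$. So $U_j$ is a supermartingale.

It starts at $U(0,1)=C_{I_\mu}(K)$. By Jensen's inequality its last value is at least $(L-K)_+$. By (3), the trade-off function is at least $I_\mu$. Symmetry of $I_\mu$ covers the other order of the datasets. □

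## D Uniqueness: Proof of Theorem 3.3

**Proposition D.1.** *Suppose $\mathcal A_mf$ and $\mathcal A_nf$ are symmetric, where $n\ge2m$, and $f\ne I_\infty$. Then $L>0$ almost surely and $\mathbf EL=1$. Moreover, $\mathbf EL^k$ and $\mathbf E\bar L_m^{-k}$ are finite for every $k\ge1$.*

*Proof:* Let $p=\mathbf P[L=0]$. Taking $h=1$ in (4) gives $1-p^m=\mathbf EL=1-p^n$, so $p\in\{0,1\}$. The case $p=1$ is $f=I_\infty$. Hence $p=0$ and $\mathbf EL=1$.

Let $c=n/m$. Let $X$ and $X'$ be the means of the first and second blocks of $m$ terms of $\bar L_n$, and let $F$ be their distribution function. Then $\bar L_n\ge(X+X')/c$, so
$$\mathbf P[\bar L_n\le x]\le F(cx)^2.$$
In the other direction, use (4) for $\bar L_n$, then exchangeability of the terms, then (4) for $X$:
$$\mathbf P[\bar L_n\le x]=\mathbf E[\bar L_n;\bar L_n\ge1/x]=\mathbf E[X;\bar L_n\ge1/x]\ge\mathbf E[X;X\ge c/x]=F(x/c).$$
Together these give $F(x/c^2)\le F(x)^2$ for all $x>0$.

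Choose $x_0>0$ with $F(x_0)\le1/2$. Iterating gives $F(x_0c^{-2j})\le2^{-2^j}$, so all negative moments of $X$ are finite. By (4), $\mathbf EX^{k+1}=\mathbf EX^{-k}<\infty$. The first term of the block is at most $mX$, so $L$ has all positive moments. □

By (6), the cumulants of $V_\mu$ are $(2r-3)!!\,\mu^{2r-2}$ for $r\ge2$. For a likelihood ratio with cumulants $\kappa_r$, put
$$\Delta_r=\kappa_r-(2r-3)!!\,\kappa_2^{r-1}.$$

**Proposition D.2.** *Let $L>0$ have mean $1$ and all positive moments, and let $\mathbf E\bar L_m^{-1}<\infty$ for some $m$. If $r\ge3$ is the first index with $\Delta_r\ne0$, then, as $M\to\infty$,*
$$\mathbf E\bar L_M^2-\mathbf E\bar L_M^{-1}=(-1)^{r+1}\Delta_r\,M^{1-r}+O(M^{-r}).$$

The left side is the difference between the two $\chi^2$-divergences of $\mathcal A_Mf$.

*Proof:* The function $\psi(z)=-\ln\mathbf Ee^{-zL}$ is a smooth bijection of $[0,\infty)$ with $\psi'>0$. Let $\zeta$ be its inverse, and put $\mu^2=\kappa_2$. Near $0$,
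$$\psi(z)=\psi_\mu(z)+(-1)^{r+1}\Delta_rz^r/r!+O(z^{r+1}).$$
The inverse of $\psi_\mu$ is $y\mapsto y+\kappa_2y^2/2$. Inverting and differentiating the Taylor expansion gives
$$\zeta'(y)-1-\kappa_2y=(-1)^r\Delta_r\frac{y^{r-1}}{(r-1)!}+O(y^r). \tag{10}$$

Next, $1/x=\int_0^\infty e^{-zx}dz$ gives
$$\mathbf E\bar L_M^{-1}=M\int_0^\infty e^{-M\psi(z)}dz=M\int_0^\infty e^{-My}\zeta'(y)\,dy,$$
while
$$\mathbf E\bar L_M^2=1+\frac{\kappa_2}M=M\int_0^\infty e^{-My}(1+\kappa_2y)\,dy.$$
Both integrals converge at $M=m$, so the range $y\ge1$ contributes an exponentially small amount. Inserting (10) on $[0,1]$ proves the claim. □

*Proof of Theorem 3.3:* Assume $f\ne I_\infty$. Among infinitely many symmetric values there are two with $n\ge2m$, so Proposition D.1 applies. If $\kappa_2=0$, then $L=1$ and $f=I_0$.

Otherwise, take $h(x)=x^2$ in (4). This gives $\mathbf E\bar L_M^2=\mathbf E\bar L_M^{-1}$ for infinitely many $M$. By Proposition D.2, every $\Delta_r$ vanishes. Thus $L$ has the moments of $V_\mu$ with $\mu^2=\kappa_2$. The moment generating function of $V_\mu$ is finite near $0$, so these moments determine the law. □

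## E Necessity: Proof of Theorem 3.4

The hypothesis gives $(\mathcal A_Mf)(0)=1$, so $\mathbf EL=1$. By (4), $L>0$ almost surely, and hence $\delta_f(0)<1$.

**A tail bound for one round.** Fix $1<K<K'\le x$. If the first $\lceil MK'/x\rceil$ terms of $\bar L_M$ exceed $x$, then $\bar L_M>K'$. For infinitely many $M$ we therefore have
$$(K'-K)\,\mathbf P[L>x]^{\lceil MK'/x\rceil}\le\mathbf E(\bar L_M-K)_+\le\Phi\Big(-\frac{\sqrt M\ln K}\mu+\frac\mu{2\sqrt M}\Big).$$
Take logarithms, divide by $M$, let $M\to\infty$, and then let $K\uparrow K'$. This gives
$$\ln\mathbf P[L>x]\le-\frac{x\ln^2K'}{2\mu^2K'}.$$

Write $x=\Lambda(r)$ and choose $K'=\min\{x,e^2\}$. If $x\ge e^2$, use $x\ge r^2$. If $x\le e^2$, use $r\le\sinh(1)\ln x\le(e/2)\ln x$. In both cases
$$\mathbf P[L>\Lambda(r)]\le e^{-r^2/(2\nu^2)},\qquad\nu=e\mu/2.$$

**Comparing the profiles.** We have $\Lambda'(r)=r+(1+r^2/2)/\sqrt{1+r^2/4}$, so $1+r\le\Lambda'(r)\le1+2r$. Let $\varepsilon\ge0$ and $t=2\sinh(\varepsilon/2)$. Then
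$$\delta_f(\varepsilon)=\int_t^\infty\mathbf P[L>\Lambda(r)]\,\Lambda'(r)\,dr\le\Big(\nu\sqrt{\pi/2}+2\nu^2\Big)e^{-t^2/(2\nu^2)}. \tag{11}$$
The bounds on $\Lambda'$ also give $1+\Lambda(t)\le2(1+t)^2$ and $\Lambda(t+\rho)-\Lambda(t)\ge\rho(1+t)$. Use (8) and restrict the expectation in (5) to $\rho|Z|\ge t+\rho$. This yields
$$\delta_{I_\rho}(\varepsilon)\ge\frac{2\rho}{2+2t+\rho}\,\Phi(-1-t/\rho). \tag{12}$$

For $\rho=2\nu$, the right side of (12) exceeds that of (11) for all $t$ beyond some $t_0$. By (5) and (8), $\delta_{I_\rho}$ increases with $\rho$ and tends to $1$ uniformly for $t\le t_0$. Since $\delta_f\le\delta_f(0)<1$, we get $\delta_f\le\delta_{I_\rho}$ on $[0,\infty)$ for large $\rho$. Hence $f\ge I_\rho$.

Now let $\mu\le1/20$, $\rho=20\mu$ and $z=t/\rho$. The right side of (11) is at most $1.9\mu\,e^{-100z^2}$. Since $\mathrm n(x)/\Phi(-x)\le x+1$ for $x\ge1$, the right side of (12) is at least
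$$\frac{40\mu}{3+2z}\,\Phi(-1)\,e^{-2z-z^2/2}\ge2.1\mu\,e^{-3z-z^2/2}.$$
Finally, $3z-99.5z^2\le9/398<\ln(2.1/1.9)$ for all $z$. So $f\ge I_{20\mu}$. □

## F Gaussian Noise: Proof of Theorem 4.1

**Lemma F.1.** *With $\delta_0$ and $\mu$ as in (7), we have $G_{1/\sigma}\ge I_\mu-\delta_0$ and $\delta_{I_\mu}(\varepsilon_0)\le\delta_0$.*

*Proof:* The variable $W_G=|Z/\sigma-1/(2\sigma^2)|$ has density $2\sigma e^{-1/(8\sigma^2)}\cosh(w/2)\,\mathrm n(\sigma w)$. The logarithm of its ratio to the density (8) is
$$\text{const}-\frac{\sigma^2w^2}2+\frac{\cosh w-1}{\mu^2}.$$
Since $\sinh(w)/w$ is strictly increasing, this function first decreases, possibly on an empty interval, and then increases to infinity. Both densities integrate to $1$. So the function is negative exactly on an interval, with endpoints $0\le b_1<b_2<\infty$.

Let $D(w)=\mathbf P[W_G>w]-\mathbf P[W_I>w]$. Then $D(0)=0$, and $D$ strictly decreases on $[0,b_1]$, strictly increases on $[b_1,b_2]$, and strictly decreases to $0$ afterwards. The choice of $\mu$ gives $D(\varepsilon_0)=0$. Hence $D\le0$ on $[0,\varepsilon_0]$ and $D\ge0$ on $[\varepsilon_0,\infty)$.

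By (5), the second inequality gives $\delta_{I_\mu}(\varepsilon_0)\le\delta_0$. For $0\le\varepsilon\le\varepsilon_0$, the first gives
$$\delta_{G_{1/\sigma}}(\varepsilon)-\delta_{I_\mu}(\varepsilon)\le(1+e^\varepsilon)\int_{\varepsilon_0}^\infty\mathbf P[W_G>w]\frac{e^w\,dw}{(1+e^w)^2}\le\delta_0.$$
For $\varepsilon\ge\varepsilon_0$ we already have $\delta_{G_{1/\sigma}}(\varepsilon)\le\delta_0$. Both trade-off functions are symmetric, so (3) completes the proof. □

**Lemma F.2.** *Let $f$ and $g$ have positive likelihood ratios with mean $1$, and let $f\ge g-\eta$ with $\eta\ge0$. Then $\mathcal A_Mf\ge\mathcal A_Mg-\eta$ and $f^{\otimes E}\ge g^{\otimes E}-E\eta$.*

*Proof:* Extend $C_f(x)$ and $C_g(x)$ by $1-x$ for $x<0$, so that $C_f\le C_g+\eta$ on $\mathbb R$. If $S$ is independent of $L$, then
$$\mathbf E\Big(\frac{L+S}M-K\Big)_+=\frac1M\,\mathbf E\,C_f(MK-S).$$
Replacing the $M$ terms one at a time therefore costs at most $\eta/M$ each.

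If $B>0$ is independent of $L$ and has mean $1$, then $\mathbf E(BL-K)_+=\mathbf E[B\,C_f(K/B)]$. Replacing the $E$ factors one at a time costs at most $\eta$ each. Now apply (3). □

**Lemma F.3.** *The likelihood ratio $L$ of $f_M^{\otimes E}$ satisfies $\mathbf E(1-KL)_+\le\mathbf E(L-K)_+$ for all $K\ge1$.*

*Proof:* Ehrhard's inequality (1983) states that, for the standard Gaussian measure $\gamma$, nonempty convex sets $A,B$ and $\theta\in[0,1]$,
$$\Phi^{-1}(\gamma(\theta A+(1-\theta)B))\ge\theta\,\Phi^{-1}(\gamma(A))+(1-\theta)\,\Phi^{-1}(\gamma(B)).$$
The loss $\ell=\ln L$ is, up to a constant, a sum of log-sum-exp functions of $ME$ standard Gaussians, so it is convex. It increases linearly along the all-ones direction, so it has a positive density on $\mathbb R$. Applied to its sublevel sets, the inequality shows that $t\mapsto\Phi^{-1}(\mathbf P[\ell\le t])$ is a concave increasing bijection of $\mathbb R$. Its inverse $h$ is convex, and $\ell\sim h(Z)$.

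Fix $k>0$ and let $J=h^{-1}([-k,k])$, an interval with midpoint $z_*$. Let $c(z)=s(z-z_*)$, with $s>0$, be the line that agrees with $h$ at the endpoints of $J$. By convexity, $h\le c$ on $J$ and $h\ge c$ off $J$. For $y>0$,
$$\sum_\pm(e^{c(z_*\pm y)}-1)\,\mathrm n(z_*\pm y)=(e^{sy}-1)\,\mathrm n(z_*+y)\,\big(1-e^{(2z_*-s)y}\big).$$
The sign of this expression does not depend on $y$.

- If it is nonpositive, then $\mathbf E[e^{h(Z)}-1;Z\in J]\le\mathbf E[e^{c(Z)}-1;Z\in J]\le0$.
- If it is nonnegative, then $\mathbf E[e^{h(Z)}-1;Z\notin J]\ge\mathbf E[e^{c(Z)}-1;Z\notin J]\ge0$.

Since $\mathbf EL=1$, either case gives, with $x=e^k$,
$$\mathbf E[1-L;L<1/x]\le\mathbf E[L-1;L>x]. \tag{13}$$

For $K>1$ we have the pointwise identities
$$(L-K)_+=(K-1)\int_K^\infty\frac{(L-1)\mathbf 1_{L>x}}{(x-1)^2}\,dx,\qquad(1-KL)_+=(K-1)\int_K^\infty\frac{(1-L)\mathbf 1_{L<1/x}}{(x-1)^2}\,dx.$$
Taking expectations and using (13) proves the claim. For $K=1$ the two sides are equal. □

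*Proof of Theorem 4.1:* *(a)* Lemmas F.1 and F.2 and Theorem 3.2 give
$$f_M\ge I_{\mu/\sqrt M}-\delta_0\ge G_{\mu/\sqrt M}-\delta_0.$$
Lemma F.2 then gives the bound for $E$ epochs. By (3) this bounds $\mathbf E(L-e^\varepsilon)_+$, and Lemma F.3 covers the other order of the datasets.

*(b)* Fix $z=2\sinh(\varepsilon_0/2)/\mu$ and define
$$H(\rho)=\mathbf E\Big(1-\frac{1+\Lambda(\rho z)}{1+\Lambda(\rho|Z|)}\Big)_+.$$
By (5), (8) and (2), $H(\mu)=\delta_{I_\mu}(\varepsilon_0)$ and $H(\mu/\sqrt M)=\delta_{I_{\mu/\sqrt M}}(\varepsilon)$. For $r=2\sinh(w/2)$,
$$r\frac d{dr}\ln(1+\Lambda(r))=\frac{2e^w\tanh(w/2)}{1+e^w},$$
which increases with $r$. So, on the event $|Z|>z$, the fraction inside $H$ decreases with $\rho$. Hence $H$ is nondecreasing. Part (a) and Lemma F.1 now give
$$\delta_{f_M}(\varepsilon)\le H(\mu/\sqrt M)+\delta_0\le H(\mu)+\delta_0\le2\delta_0.$$
Lemma F.3 again covers the other order.

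*(c)* Let $Y_1,\dots,Y_M$ be the likelihood ratios of the rounds. They are nonnegative, so
$$\Big(\sum_jY_j-e^{\varepsilon_0}\Big)_+\ge\sum_j(Y_j-e^{\varepsilon_0})_+.$$
Dividing by $M$ and taking expectations gives $\delta_{f_M}(\varepsilon_0-\ln M)\ge\delta_0$.

For the second claim, the sum of the $M$ normalized observations is $N(0,M)$ without the sample and $N(1/\sigma,M)$ with it. By post-processing, $f_M\le G_{1/(\sigma\sqrt M)}$. For fixed $x>0$ we have $\ln\delta_{G_s}(x)\sim-x^2/(2s^2)$ as $s\to0$. Therefore
$$\ln\frac{\delta_{f_M}(\varepsilon')}{\delta_0}\ge\frac{\sigma^2}2\big(\varepsilon_0^2-M\varepsilon'^2-o(1)\big),$$
which tends to infinity as $\sigma\to\infty$. □
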